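# Tight Noise Sensitivity Bounds and Statistical Query Lower Bounds for Read-Once Functions of Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Klivans, O'Donnell and Servedio learn functions of halfspaces under the uniform distribution by bounding their noise sensitivity. We prove a converse for read-once functions. Let $g$ be any nonconstant Boolean function of $k$ bits, and let $N_g(\delta)$ be the worst-case noise sensitivity of $g$ applied to halfspaces on disjoint variables. For every degree $D$ above roughly $\log k(\log\log k)^2$, some such function has $L^1$ distance $\Omega(N_g(1/D))$ from all polynomials of degree $D$. For large $n$, agnostic learning to this accuracy with statistical queries therefore has complexity $n^{\Omega(D)}$.

We also determine, up to constant factors, the worst-case noise sensitivity of read-once threshold formulas of each fixed depth. For a majority of $k$ halfspaces it is $\Theta(\min\{1,(\delta\ln(1+k^2\delta))^{1/4}\})$. For excess error $\epsilon$ below a small constant times $1/\log\log k$, we obtain agnostic statistical query lower bounds of $n^{\Omega(\log(k)/\epsilon^2)}$ for read-once intersections and $n^{\Omega(\log(1+k\epsilon^2)/\epsilon^4)}$ for read-once majorities. Polynomial regression matches both exponents up to a factor $O(\log(1/\epsilon))$.

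## 1 Introduction

A *halfspace*, or *threshold gate*, is a function $h(x)=\mathbf 1[\sum_i w_ix_i\ge\theta]$ on $\{0,1\}^n$. A function $g(h_1,\dots,h_k)$ of halfspaces is *read-once* if the $h_i$ use disjoint sets of variables. Klivans, O'Donnell and Servedio [11] gave three running times for learning to small error $\epsilon$ under the uniform distribution:

- $n^{O(k^2/\epsilon^2)}$ for any function of $k$ halfspaces;
- $n^{O(\log(k)/\epsilon^2)}$ for a read-once intersection;
- $n^{\tilde O(\log(k/\epsilon)/\epsilon^4)}$ for a read-once majority.

Each comes from a bound on the noise sensitivity $\mathrm{NS}_\delta(f)$. This is the probability that $f$ changes when every bit of a uniform input is flipped independently with probability $\delta$.

The method could lose in two places. The noise sensitivity estimate might be loose, and a noise sensitive class might still have much better approximations or algorithms than the method provides. We give sharp estimates for threshold formulas of any fixed depth. We then limit the second kind of loss for every outer function $g$, both for polynomial approximation and for statistical query algorithms that tolerate arbitrary label noise.

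### 1.1 Previous Work

Following Benjamini, Kalai and Schramm [1], Peres [15] proved that a halfspace has noise sensitivity $O(\sqrt\delta)$. In [11] this was refined for biased halfspaces, which gave $O(\sqrt{\delta\log k})$ for read-once intersections and $\tilde O((\delta\log(k/\delta))^{1/4})$ for read-once majorities. Kane [9] removed the read-once condition for intersections. It cannot be removed for majorities; see Qin *et al.* [17] for lower bounds on thresholds of overlapping halfspaces. Mossel and O'Donnell [13] used iterated majorities to amplify noise. Our examples add rarely satisfied gates to that idea.

Kalai *et al.* [8] showed that $L^1$ approximation by polynomials yields agnostic learning. Feldman, Kothari and Vondrák [5] bounded the necessary degree in terms of noise sensitivity, and Pesenti, Slot and Wiedmer [16] gave a Gaussian counterpart. Conversely, $L^1$ inapproximability yields statistical query lower bounds. This was shown by Dachman-Soled *et al.* [3] on the cube and by Diakonikolas *et al.* [4] in Gaussian space.

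Proving $L^1$ inapproximability is the difficult step. In Gaussian space, [4] obtained degree $\Omega(1/\epsilon^2)$ for one halfspace and $\Omega(k^2/\epsilon^2)$ for a function of $k$ parallel halfspaces. That paper also has a general lower bound in terms of noise sensitivity, but it loses a square root in the degree and gives $\tilde\Omega(\sqrt{\log k}/\epsilon)$ for intersections. Hsu *et al.* [6] improved this to $\tilde\Omega(\log k)$ for constant $\epsilon$. These results do not give the product $\log(k)/\epsilon^2$ for intersections, or the power $\epsilon^{-4}$ for read-once majorities.

### 1.2 Our Results

#### 1.2.1 Arbitrary Outer Functions

For $g:\{0,1\}^k\to\{0,1\}$, let $\mathcal C_g$ be the class of read-once functions $g(h_1,\dots,h_k)$. Constant halfspaces are allowed. Put
$$N_g(\delta)=\sup_{f\in\mathcal C_g}\mathrm{NS}_\delta(f),\qquad D_0(k)=\max\{2,\ \ln k\cdot\ln^2(2+\ln k)\},$$
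where the supremum is over any number of variables.

**Theorem 1** *There is an absolute constant $c>0$ such that the following holds. For every nonconstant $g:\{0,1\}^k\to\{0,1\}$ and every integer $D\ge D_0(k)$, there is $f\in\mathcal C_g$ on $O(kD)$ variables such that every polynomial $P$ of degree at most $D$ satisfies*
$$\mathbf E|f-P|\ge cN_g(1/D)\qquad\text{and}\qquad \mathbf E(f-P)^2\ge cN_g(1/D).$$
*The same conclusion holds under the standard Gaussian distribution on $\mathbb R^k$, for some $f=g(h_1,\dots,h_k)$ with $h_i$ a halfspace in the $i$th coordinate.*

On the cube, the second inequality matches the Fourier concentration bound of [11] up to a constant factor. The proof of the first gives a lower bound for learning.

**Theorem 2** *There are absolute constants $c,C>0$ such that the following holds for $g,D$ as in Theorem 1 and $n\ge CkD$. Suppose an algorithm agnostically learns $\mathcal C_g$ under the uniform distribution on $\{0,1\}^n$ to excess error $cN_g(1/D)$, using $Q$ statistical queries of tolerance $\tau$. Then $Q/\tau^2\ge\frac12(n/D)^D$.*

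#### 1.2.2 Threshold Formulas

A *read-once threshold formula* of depth 1 is a halfspace. One of depth $d$ is a threshold gate, with arbitrary real weights, applied to formulas of depth $d-1$ on disjoint variables. Gates of fan-in one are allowed. Let $\mathcal T_{d,k}$ be the class of such formulas of depth $d$ with at most $k$ bottom halfspaces.

**Theorem 3** *Fix $d\ge2$. For all $k\ge1$ and $0<\delta\le1/2$,*
$$\sup_{f\in\mathcal T_{d,k}}\mathrm{NS}_\delta(f)=\Theta\Big(\min\Big\{1,\ \sqrt{k\delta},\ \delta^{2^{-d}}\ln^{1/2-2^{-d}}\big(e+k\delta^{1-2^{1-d}}\big)\Big\}\Big),$$
*with constants depending only on $d$. For $d=2$ this is $\Theta(\min\{1,(\delta\ln(1+k^2\delta))^{1/4}\})$, and $N_{\mathrm{MAJ}_k}(\delta)$ has the same order.*

Thus the factors hidden by the $\tilde O$ in [11, Theorem 27] can be removed, even when the top gate is weighted. The exponent $1/4$ and the logarithm inside it must stay.

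**Corollary 4** *Let $k\ge2$ and consider any row below, where $c>0$ is a sufficiently small constant. All constants may depend on $d$.*

| Read-once class | Exponent $D^*$ | Range of $\epsilon$ |
|---|---|---|
| Parity of $k$ halfspaces | $k^2/\epsilon^2$ | $\epsilon\le c$ |
| Intersection of $k$ halfspaces | $\ln(k)/\epsilon^2$ | $\epsilon\le c/\ln(2+\ln k)$ |
| Majority of $k$ halfspaces, or $\mathcal T_{2,k}$ | $\ln(1+k\epsilon^2)/\epsilon^4$ | $\epsilon\le c/\sqrt{\ln(2+\ln k)}$ |
| $\mathcal T_{d,k}$ for fixed $d\ge3$ | $\min\{k/\epsilon^2,\ \epsilon^{-2^d}\ln^{2^{d-1}-1}(e+k\epsilon^{2^d-2})\}$ | $\epsilon\le c$ |

*(a) The least degree that suffices to approximate every function in the class to squared error $\epsilon$ is $\Theta(D^*)$.*

*(b) For $n\ge Ck(D^*)^2$, agnostic learning to excess error $\epsilon$ with $Q$ statistical queries of tolerance $\tau$ requires $Q/\tau^2\ge n^{\Omega(D^*)}$.*

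*(c) The class is learnable to error $\epsilon$ in time $n^{O(D^*)}$ without noise, and agnostically in time $n^{O(D^*\log(1/\epsilon))}$.*

The first three rows correspond to the three running times of [11]. Our lower bounds for learning concern the agnostic model. They do not exclude faster algorithms for noise-free examples.

### 1.3 Our Approach

A noisy Boolean gate behaves exactly like a biased bit that is redrawn with some probability $\eta$. We show that a threshold gate with small mean $q$ can turn the rate $\eta$ into about $\sqrt{\eta\ln(1/q)}$, and no more. Theorem 3 follows by iterating this rule and accounting for the number of gates needed to make $q$ small.

For Theorem 1 we need a bounded function that correlates with $f$ and is orthogonal to low-degree polynomials. We first construct one for a single biased halfspace, with its mass concentrated near the threshold. It identifies a small part of the input space on which the halfspace correlates with a sign that low-degree polynomials cannot detect. This part plays the role of the hard-core set in O'Donnell's hardness amplification [14].

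The usual way to compose dual witnesses multiplies them (see, e.g., [18]). We instead add the hidden signs one at a time, weight each by its current influence on $g$, and stop when the sum reaches 1 in absolute value. Stopping makes the sum bounded, preserves exact orthogonality, and costs only a constant factor in correlation.

## 2 Preliminaries

### 2.1 Definitions and Learning Model

Boolean functions take values in $\{0,1\}$. The *bias* of a random bit is the probability of its less likely value. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ for $A=\Theta(B)$.

In agnostic learning, an example $(x,b)$ has $x$ uniform and an arbitrarily distributed label $b$. With probability at least $2/3$, the learner must output a hypothesis whose error exceeds the least error in the class by at most $\epsilon$. A *statistical query* [10] of tolerance $\tau$ is a function $\phi(x,b)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbf E\phi$.

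**Fact 5** *Let $f$ be Boolean, $D\ge2$ an integer and $0<\epsilon<1/2$.*

*(a) [11, Proposition 16] Some $P$ of degree at most $D$ has $\mathbf E(f-P)^2\lesssim\mathrm{NS}_{1/D}(f)$.*

*(b) [5] Some $P$ of degree $O(D\log(1/\epsilon))$ has $\mathbf E|f-P|\le\mathrm{NS}_{1/D}(f)+\epsilon$.*

If a class has degree-$D$ approximations with squared error $\epsilon$, it is learnable to error $O(\epsilon)$ in time $\mathrm{poly}(n^D,1/\epsilon)$ [12]. With $L^1$ error $\epsilon$, it is agnostically learnable to excess error $O(\epsilon)$ in the same time [8].

### 2.2 Resampling Biased Bits

Let $p,\eta\in[0,1]^k$. Draw independent bits $z_i$ with means $p_i$. Obtain $z'$ by redrawing each $z_i$ independently with probability $\eta_i$, which we call its *rate*. In the orthonormal $p$-biased Fourier basis,
$$R_g(p,\eta):=\Pr[g(z)\ne g(z')]=2\sum_S\hat g(S)^2\Big(1-\prod_{i\in S}(1-\eta_i)\Big).\tag{1}$$

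**Fact 6** *(a) $R_g$ is nondecreasing in each $\eta_i$, and $R_g(p,c\eta)\ge cR_g(p,\eta)$ for $0\le c\le1$.*

*(b) If $\eta',\eta''$ have disjoint supports, then $R_g(p,\eta'+\eta'')\le R_g(p,\eta')+R_g(p,\eta'')$.*

*(c) $|R_g(p,\eta)-R_g(\tilde p,\eta)|\le2\sum_i|p_i-\tilde p_i|$.*

*(d) If $\mathrm{Var}(g)>0$, the pair $(g(z),g(z'))$ is distributed as a single bit redrawn at rate $R_g(p,\eta)/(2\mathrm{Var}(g))\le1$.*

**Proof:** Parts (a) and (b) hold term by term in (1). For (a), note that $1-\prod(1-c\eta_i)$ is concave in $c$. For (c), couple the original bits and the fresh bits. For (d), an exchangeable pair of bits is determined by its mean and its probability of disagreement. ■

We call the rate in (d) the *output rate*. Noise $\delta$ on uniform bits is resampling at rate $2\delta$. So if $f_1,\dots,f_k$ use disjoint variables and have means $p_i$ and output rates $\eta_i$, then
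$$\mathrm{NS}_\delta(g(f_1,\dots,f_k))=R_g(p,\eta).\tag{2}$$
If $f_i$ has bias $q_i>0$, then $\eta_i\le\mathrm{NS}_\delta(f_i)/q_i$.

### 2.3 Binomial Tails

**Fact 7** *Let $S\sim\mathrm{Bin}(K,p)$, $r=Kp$ and $G(j)=\Pr[S\ge j]$. Let $0<q\le1/2$ satisfy $\ell:=\ln(1/q)\le r$, and let $t$ be the largest integer with $G(t)\ge q$. Then $\lfloor r\rfloor\le t\le r+2\sqrt{r\ell}$, and*
$$G(j+1)\le e^{-\sqrt{\ell/r}/12}\,G(j)\qquad\text{for all }j\ge t.$$

**Proof:** The bounds on $t$ follow from the standard inequalities $G(\lfloor r\rfloor)\ge1/2$ and $\Pr[S\ge r+x]\le e^{-x^2/(2r+x)}$.

Let $j_0=\lceil r-2\sqrt r\rceil$. Chebyshev's inequality gives $G(j_0)\ge3/4$. From $j_0$ to $t+1$ there are at most $6\sqrt{r\ell}$ steps, over which $\ln G$ drops by at least $\ell-\ln(4/3)\ge\ell/2$. The binomial tail is log-concave, so the last of these steps and all later steps drop by at least the average. ■

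## 3 Noise Sensitivity of Read-Once Functions of Halfspaces

### 3.1 A Single Threshold Gate

The first lemma extends [11, Theorem 18] to biased inputs. It uses Peres's random partition [15], which was carried over to general product spaces in [2].

**Lemma 8** *Let $g$ be a threshold gate with bias $q>0$ under the means $p$. If every $\eta_i\le\eta_*$, then $R_g(p,\eta)\le4q\sqrt{\eta_*\ln(1/q)}$.*

**Proof:** We may assume $0<\eta_*\le1$ and, after complementing, $\mathbf Eg=q$. Let $M=\lfloor1/\eta_*\rfloor$, so that $\eta_*\le1/M\le2\eta_*$. By Fact 6(a) we may raise all rates to $1/M$. This resampling is realized by assigning the coordinates independently and uniformly to $M$ groups, and then redrawing one random group.

Fix the groups. Write the weighted sum in group $j$ as a nondecreasing function of $U_j$, where the $U_j$ are independent and uniform on $[0,1]$. Given the other groups, $g=\mathbf 1[U_j\ge s]$ almost surely for some $s\in[0,1]$. Redrawing group $j$ then changes $g$ with probability
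$$2s(1-s)=4\,\mathbf E_{U_j}[g\cdot(U_j-\tfrac12)].$$
So the probability of a change is $(4/M)\mathbf E[gZ]$, where $Z=\sum_j(U_j-\frac12)$.

By Jensen's inequality and Hoeffding's lemma, $\exp(\lambda\mathbf E[Z\mid g=1])\le e^{\lambda^2M/8}/q$ for all $\lambda>0$. Hence $\mathbf E[gZ]\le q\sqrt{M\ln(1/q)/2}$, and the lemma follows. ■

In particular, under noise $\delta$ a halfspace of bias $q$ has output rate at most $6\sqrt{\delta\ln(1/q)}$. Unweighted gates of large fan-in attain the bound of Lemma 8.

**Lemma 9** *There is an absolute constant $r_0$ with the following property. In the setting of Fact 7, let $p\le1/2$, and redraw each of the $K$ bits at rate $\eta$, where $\eta r\ge r_0$. Then the gate $\mathbf 1[S\ge t]$ has output rate $\gtrsim\min\{1,\sqrt{\eta\ell}\}$. Its mean is at least $q$, and exceeds $q$ by at most $\min\{1/4,O(1/\sqrt r)\}$.*

**Proof:** The statement about the mean holds because every value of $S$ has probability $O(1/\sqrt r)$. For the rate, we may halve $\eta$ by Fact 6(a), so assume $\eta\le1/2$.

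Let $S'$ be the sum after resampling, and condition on $S=j\ge t$. Then $S'-S$ is a sum of independent variables bounded by 1. Its mean is $\eta(r-j)\le1$, and its variance is at least $j\eta/4\ge\eta r/8$. Put $w=\lfloor\sqrt{\eta r}/4\rfloor$. For large $r_0$, the Berry–Esseen theorem shows that $S'-S\le-w$ with probability at least $1/10$. By Fact 7,
$$\Pr[S\ge t>S']\ge\tfrac1{10}\Pr[t\le S<t+w]\ge\tfrac1{10}G(t)\big(1-e^{-w\sqrt{\ell/r}/12}\big).$$
The output rate is at least $\Pr[S\ge t>S']/G(t)$. ■

We need one more estimate. A function is *unate* if it is monotone, in one direction or the other, in each variable.

**Lemma 10** *Let $g$ be unate with bias $q$. Let its inputs have biases $q_i$, and put $V=\sum_iq_i\eta_i^2$. Then*
$$R_g(p,\eta)\le2\sqrt{qV}\qquad\text{and}\qquad R_g(p,\eta)\le2q^{3/4}\Big(3V^2+\sum_iq_i\eta_i^4\Big)^{1/4}.$$

**Proof:** Assume $\mathbf Eg=q$. Since $g$ is unate, resampling only coordinate $i$ at rate $\eta_i$ changes $g$ with probability $2\eta_i|\mathbf E[g\cdot(z_i-p_i)]|$. By Fact 6(b), $R_g\le2\mathbf E[gZ]$ for $Z=\sum_i\pm\eta_i(z_i-p_i)$ with suitable signs. Now $\mathbf EZ^2\le V$ and $\mathbf EZ^4\le3V^2+\sum q_i\eta_i^4$, so Hölder's inequality gives both bounds. ■

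### 3.2 An Arbitrary Outer Function

These estimates express $N_g$ in terms of $g$ alone. For $p\in[0,1]^k$ let $q_i=\min\{p_i,1-p_i\}$, and define
$$\eta_i(p,\delta)=\min\{1,\sqrt{\delta\ln(1/q_i)}\},\qquad\Lambda_g(\delta)=\sup_pR_g(p,\eta(p,\delta)).$$

**Proposition 11** *For every $g$ and $0<\delta\le\delta'\le1/2$, we have $N_g(\delta)\asymp\Lambda_g(\delta)$ and $\Lambda_g(\delta)\ge\sqrt{\delta/\delta'}\,\Lambda_g(\delta')$. If $g$ is nonconstant, then $\Lambda_g(\delta)\gtrsim\sqrt\delta$. All constants are absolute.*

**Proof:** Lemma 8, (2) and Fact 6(a) give $N_g\le6\Lambda_g$.

For the converse, fix $p$. Use a constant halfspace where $q_i=0$. Elsewhere apply Lemma 9 to $K$ uniform bits with $\eta=2\delta$ and $q=q_i$, and complement the gate if $p_i>1/2$. The resulting halfspaces have output rates $\gtrsim\eta_i(p,\delta)$, and their means tend to $p_i$ as $K\to\infty$. So (2) and Fact 6(a,c) give $N_g\gtrsim\Lambda_g$.

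The scaling inequality follows from Fact 6(a). For the last claim, take an edge of the cube on which $g$ changes. Fix all other coordinates, and give the remaining one mean $1/2$. ■

### 3.3 The Upper Bound in Theorem 3

In this subsection and the next, constants may depend on $d$. Write
$$\beta=2^{-d},\qquad X=k\delta^{1-2\beta},\qquad\text{so that}\quad k\delta=X\delta^{2\beta}.$$
Let $f\in\mathcal T_{d,k}$ have bias $q>0$, and put $\ell=\ln(1/q)$.

The formula is a unate function of its bottom halfspaces, whose rates are at most $6\sqrt{\delta\ln(1/q_i)}$. Both $q_i\ln(1/q_i)$ and $q_i\ln^2(1/q_i)$ are at most 1. The second bound of Lemma 10 therefore gives
$$\mathrm{NS}_\delta(f)\lesssim q^{3/4}\sqrt{k\delta}.\tag{3}$$

We prove by induction on $d\ge1$ that
$$\mathrm{NS}_\delta(f)\lesssim q\,\delta^\beta\ln^{1-\beta}(e+X/q).\tag{4}$$
For $d=1$ this follows from Lemma 8.

Let $d\ge2$, and absorb any constant inputs into the top gate. Suppose its $i$th input has $k_i$ bottom halfspaces and bias $q_i$. Put $y_i=k_i\delta^{1-4\beta}/q_i$. By induction, this input has rate
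$$\eta_i\lesssim\delta^{2\beta}\ln^{1-2\beta}(e+y_i).$$
Let $Y=(1+X/q)^2$. We split the inputs into two sets and use Fact 6(b).

By Lemma 8, the inputs with $y_i\le Y$ contribute $\lesssim q\sqrt\ell\,\delta^\beta\ln^{1/2-\beta}(e+Y)$.

An input with $y_i>Y$ satisfies
$$q_i\eta_i^2\lesssim k_i\delta\,\frac{\ln^2(e+y_i)}{y_i}\lesssim\frac{k_i\delta}{\sqrt Y}.$$
These terms sum to $\lesssim k\delta/\sqrt Y\le q\delta^{2\beta}$. By the first bound of Lemma 10, such inputs contribute $\lesssim q\delta^\beta$. Together,
$$\mathrm{NS}_\delta(f)\lesssim q\sqrt\ell\,\delta^\beta\ln^{1/2-\beta}(e+X/q).\tag{5}$$

If $q\le X^2$, then $\ell\le2\ln(e+X/q)$, and (5) implies (4). If $q>X^2$, then (3) gives $\mathrm{NS}_\delta(f)\lesssim q^{3/4}\sqrt X\,\delta^\beta\le q\delta^\beta$, which also implies (4). This completes the induction.

Finally, $\ln(e+X/q)\le(1+\ell)\ln(e+X)$, and $q(1+\ell)\le1$. So (5) gives $\mathrm{NS}_\delta(f)\lesssim\delta^\beta\ln^{1/2-\beta}(e+X)$. With (3), this is the upper bound in Theorem 3. ■

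### 3.4 Tightness of the Bound

Let $X_0$ be a sufficiently large constant depending on $d$.

**Case 1: $X\ge X_0$.** Put $L=(\ln X)/(3d)\ge2$. We build formulas $f_0,\dots,f_{d-1}$, where $f_j$ has depth $j$, mean $p_j\in[e^{-L},1/2]$, and output rate
$$\eta_j\gtrsim\min\{1,\ \delta^{2^{-j}}L^{1-2^{-j}}\}.\tag{6}$$
Let $f_0$ be a single variable. Given $f_j$, take
$$K_j=\lceil(L+r_0/\eta_j)/p_j\rceil$$
copies of it on disjoint variables. Let $f_{j+1}$ be the gate of Lemma 9, with $q=e^{-L}$, applied to these copies. Its mean lies in $[e^{-L},1/2]$. Its rate is $\gtrsim\min\{1,\sqrt{\eta_jL}\}$, which gives (6).

Construct $f_d$ from $f_{d-1}$ in the same way, but with $q=1/4$. Its mean lies in $[1/4,1/2]$, so
$$\mathrm{NS}_\delta(f_d)\gtrsim\sqrt{\eta_{d-1}}\gtrsim\min\{1,\delta^\beta L^{1/2-\beta}\}.$$
By (6), $K_j\lesssim Le^L\delta^{-2^{-j}}$. The number of bottom halfspaces is therefore
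$$\prod_{j=1}^{d-1}K_j\lesssim e^{2dL}\delta^{-(1-2\beta)}=kX^{-1/3}.$$
For large $X_0$ this number is at most $k$.

**Case 2: $X<X_0$.** We show a lower bound of order $\sqrt{k\delta}$. If $k<2X_0$, a single halfspace suffices, by Proposition 11. Otherwise choose $\delta'\in(\delta,1/2]$ with $k(\delta')^{1-2\beta}=X_0$. Apply Case 1 at $\delta'$, and let $g$ be the part of the resulting formula above its bottom halfspaces. Then $N_g(\delta')\gtrsim(\delta')^\beta\asymp\sqrt{k\delta'}$. Proposition 11 gives $N_g(\delta)\gtrsim\sqrt{k\delta}$, and $\mathcal C_g\subseteq\mathcal T_{d,k}$.

For $d=2$, the simplified expression in Theorem 3 follows by treating $k^2\delta\le1$ and $k^2\delta>1$ separately. All our depth-2 examples have an unweighted top gate. Such a gate on at most $k/2$ inputs is a restriction of $\mathrm{MAJ}_k$. Using $\lfloor k/2\rfloor$ in place of $k$ therefore proves the claim for majority when $k\ge2$, and the case $k=1$ is a single halfspace. ■

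## 4 From Noise Sensitivity to Inapproximability

### 4.1 Witnesses for One Halfspace

Fix $\rho=1/34$. A *$D$-witness* for a Boolean function $h$ is a function $\psi$ such that
$$|\psi|\le1,\qquad\mathbf E[\psi P]=0\ \text{ whenever }\deg P\le D,\qquad\mathbf E[\psi h]\ge\rho\,\mathbf E|\psi|.$$
Its *mass* is $\mathbf E|\psi|$. The zero function is a witness of mass zero.

**Lemma 12** *Let $0<q\le1/2$ and $\ell=\ln(1/q)$. Let $D\ge\ell\ln^2(2+\ell)$ and $b$ be positive integers. There is a halfspace $h$ on $O(D)+b$ bits, with $|\mathbf Eh-q|\le2^{-b}$, that has a $D$-witness of mass $\gtrsim q\sqrt{\ell/D}$. Under the Gaussian distribution on $\mathbb R$, a halfline of measure $q$ has such a witness as well.*

We first show how witnesses combine, and prove Lemma 12 in Section 4.4.

### 4.2 Combining Witnesses

**Lemma 13** *Let $x_1,\dots,x_k$ be independent blocks of variables, and let $f=g(h_1(x_1),\dots,h_k(x_k))$. Suppose $h_i$ has mean $p_i$ and a $D$-witness $\psi_i$ of mass $\alpha_i$. Let $\eta\in[0,1]^k$ satisfy $2\eta_ip_i(1-p_i)\le\rho\alpha_i$ for all $i$. Then there is a function $\Phi$ with $|\Phi|\le1$, orthogonal to all polynomials of degree at most $D$, such that*
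$$\mathbf E[f\Phi]\ge\tfrac\rho2R_g(p,\eta)\qquad\text{and}\qquad\mathbf E[f\Phi]\ge2\rho\,\mathbf E\Phi^2.$$

**Proof:** Write $z_i=h_i(x_i)$. Given $x$, independently *mark* each block $i$ with probability $|\psi_i(x_i)|$, and let $m_i$ be the indicator of this event. Put
$$\sigma_i=m_i\,\mathrm{sgn}\,\psi_i(x_i),\qquad y_i=\begin{cases}*&\text{if }m_i=1,\\ z_i&\text{if }m_i=0.\end{cases}$$
Then $\mathbf E[\sigma_i\mid x_i]=\psi_i(x_i)$ and $\sigma_i^2=m_i$.

Let $\pi_i=\Pr[z_i=1\mid m_i=1]$, with $\pi_i=1/2$ if $\alpha_i=0$. Since $\mathbf E\psi_i=0$, both $\mathbf E[\psi_ih_i]$ and $-\mathbf E[\psi_i(1-h_i)]$ are at least $\rho\alpha_i$. Hence $\rho\le\pi_i\le1-\rho$.

*The martingale of $f$.* Let $\mathcal F_i$ be generated by $y_1,\dots,y_k$ and the pairs $(z_j,\sigma_j)$ with $j\le i$. Let $M_i=\mathbf E[f\mid\mathcal F_i]$, so that $M_k=f$. Define
$$\Delta_i=\mathbf E\big[g(z^{i\to1})-g(z^{i\to0})\,\big|\,\mathcal F_{i-1}\big]\in[-1,1],$$
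where $z^{i\to a}$ is $z$ with coordinate $i$ set to $a$. Independence of the blocks gives
$$M_i-M_{i-1}=m_i\Delta_i(z_i-\pi_i),\qquad\mathbf E[\sigma_i\mid\mathcal F_{i-1}]=0,\qquad\mathbf E[\sigma_iz_i\mid\mathcal F_{i-1}]\ge\rho m_i.\tag{7}$$

Let $v=\mathbf E(f-M_0)^2$, and let $z'$ be a conditionally independent copy of $z$ given $y$. Then $2v=\Pr[g(z)\ne g(z')]$. The pairs $(z_i,z_i')$ are independent of one another. Each is exchangeable with nonnegative correlation, so it is a resampled bit. It disagrees with probability $2\alpha_i\pi_i(1-\pi_i)\ge\rho\alpha_i$, so its rate is at least $\eta_i$ unless $z_i$ is constant. By Fact 6(a),
$$v\ge\tfrac12R_g(p,\eta).\tag{8}$$

*The stopped sum.* By (7), $W_i=\sum_{j\le i}\Delta_j\sigma_j$ is a martingale. Let $T$ be the first $i$ with $|W_i|\ge1$, or $T=k$ if there is none. The indicator $I_i=\mathbf 1[T\ge i]$ is $\mathcal F_{i-1}$-measurable. Put
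$$\Psi=W_T=\sum_iI_i\Delta_i\sigma_i.$$
Then $|\Psi|\le2$ and $\mathbf E\Psi^2=\sum_i\mathbf E[I_im_i\Delta_i^2]$. Using (7) again,
$$\mathbf E[f\Psi]=\sum_i\mathbf E[I_i\Delta_i\sigma_i(M_i-M_{i-1})]=\sum_i\mathbf E[I_i\Delta_i^2\sigma_i(z_i-\pi_i)]\ge\rho\,\mathbf E\Psi^2.\tag{9}$$

To bound $\mathbf E\Psi^2$ from below, split $v$ at the stopping time:
$$v=\mathbf E(M_T-M_0)^2+\mathbf E(f-M_T)^2.$$
The first term equals $\sum_i\pi_i(1-\pi_i)\mathbf E[I_im_i\Delta_i^2]$, which is at most $\frac14\mathbf E\Psi^2$. The second is at most $\frac14\Pr[T<k]$, because a bit has conditional variance at most $1/4$ and $M_k=f$. Since $T<k$ implies $|\Psi|\ge1$, the second term is also at most $\frac14\mathbf E\Psi^2$. Thus
$$\mathbf E\Psi^2\ge2v.\tag{10}$$

*Orthogonality.* The coefficient $I_i\Delta_i$ depends on block $i$ only through $y_i$, and $\sigma_i\ne0$ forces $y_i=*$. So $I_i\Delta_i\sigma_i=\sigma_iH_i$, where $H_i$ depends only on the other blocks and their marks. Condition on those blocks and marks. For any $P$ of degree at most $D$, the conditional expectation of $\sigma_iH_iP$ is $H_i\,\mathbf E_{x_i}[\psi_iP]=0$. Hence $\mathbf E[\Psi P]=0$.

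Set $\Phi(x)=\frac12\mathbf E[\Psi\mid x]$. Then $\mathbf E[f\Phi]=\frac12\mathbf E[f\Psi]$ and $\mathbf E\Phi^2\le\frac14\mathbf E\Psi^2$. The lemma follows from (8), (9) and (10). ■

### 4.3 A Proof of Theorem 1

Let $D'=C_1D$, where $C_1$ is a large absolute integer. Let $b=\lceil\log_2(kD')\rceil$ and $\zeta=2^{-b}$. Choose $p$ such that $\eta=\eta(p,1/D')$ satisfies $R_g(p,\eta)\ge\frac12\Lambda_g(1/D')$. Write $q_i=\min\{p_i,1-p_i\}$.

If $q_i<\zeta$, let $h_i$ be the constant nearest to $p_i$, with the zero witness.

If $q_i\ge\zeta$, then $\ell_i=\ln(1/q_i)\le\ln k+\ln(2D')$. Hence
$$\ell_i\ln^2(2+\ell_i)\lesssim D_0(k)+\ln^3(2D'),$$
and the left side is at most $D'$ when $C_1$ is large. Apply Lemma 12 with parameters $q_i,D',b$. If $p_i>1/2$, complement the halfspace and negate its witness. The witness has mass $\alpha_i\gtrsim q_i\eta_i$, with a constant independent of $C_1$.

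Let $\tilde p_i=\mathbf Eh_i$. In both cases $|\tilde p_i-p_i|\le\zeta$. Also $\tilde p_i(1-\tilde p_i)$ is zero in the first case and at most $2q_i$ in the second. So Lemma 13 applies with means $\tilde p$ and rates $c_0\eta$, for an absolute constant $c_0\in(0,1]$ independent of $C_1$. By Fact 6(a,c),
$$R_g(\tilde p,c_0\eta)\ge c_0R_g(p,\eta)-2k\zeta\ge\tfrac{c_0}2\Lambda_g(1/D')-2/D'.$$
Since $\Lambda_g(1/D')\gtrsim1/\sqrt{D'}$, the right side is at least $\frac{c_0}4\Lambda_g(1/D')$ for large $C_1$. By Proposition 11, the function $\Phi$ from Lemma 13 satisfies
$$\gamma:=\mathbf E[f\Phi]\gtrsim N_g(1/D).\tag{11}$$

If $\deg P\le D$, then $\mathbf E[(f-P)\Phi]=\gamma$. Therefore $\mathbf E|f-P|\ge\gamma$, and
$$\mathbf E(f-P)^2\ge\gamma^2/\mathbf E\Phi^2\ge2\rho\gamma.$$
Since $b=O(D)$, the function $f$ has $O(kD)$ variables. The Gaussian statement follows in the same way from the Gaussian part of Lemma 12. ■

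### 4.4 A Proof of Lemma 12

We start with a signed sequence that annihilates polynomials and decays quickly. Alternating binomial coefficients are a standard source of dual polynomials (see, e.g., [19]). The decay comes from a classical product construction of fast decreasing polynomials (cf. [7]).

**Lemma 14** *There is an absolute integer $A\ge4$ with the following property. For $\ell\ge\ln2$ and any integer $a\ge A\ell\ln^2(2+\ell)$, there is an even function $\nu$ on $\{-a,\dots,a\}$ such that:*

*(i) $\nu(0)=1$ and $\sum_u|\nu(u)|\le17$;*

*(ii) $\sum_u\nu(u)P(u)=0$ whenever $\deg P<a$;*

*(iii) $|\nu(u)|\le\exp(1-\lambda|u|-u^2/(4a))$, where $\lambda=3\sqrt{\ell/a}$.*

**Proof:** For odd $s$, define $V_s$ by $V_s(\sin\theta)=\sin(s\theta)/(s\sin\theta)$. It is an even polynomial of degree $s-1$. It satisfies $V_s(0)=1$ and $|V_s(x)|\le\min\{1,1/(s|x|)\}$ on $[-1,1]$.

Let $J=\lceil9\ell\rceil$. Let $s_0$ be the least odd integer that is at least $a/4$. For $1\le j\le J$, let $s_j$ be the least odd integer that is at least $e\lambda a/j$. Define
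$$F(u)=V_{s_0}(u/a)^2\prod_{j=1}^JV_{s_j}(u/a),\qquad\nu(u)=(-1)^u\frac{\binom{2a}{a+u}}{\binom{2a}a}F(u).$$
Then $\nu$ is even, $\nu(0)=1$ and $|\nu(u)|\le\min\{1,16/u^2\}$. This gives (i).

For large $A$,
$$\deg F\le a/2+2+J+3e\sqrt{a\ell}\,(1+\ln J)\le a.$$
A finite difference of order $2a$ annihilates polynomials of degree less than $2a$. This gives (ii).

For (iii), each factor with $1\le j\le\min\{J,\lambda|u|\}$ has absolute value at most $1/e$. Also $\lambda|u|-u^2/(4a)$ is at most both $\lambda|u|$ and $\lambda^2a=9\ell\le J$. So
$$|F(u)|\le e^{1-\min\{J,\lambda|u|\}}\le e^{1-\lambda|u|+u^2/(4a)}.$$
It remains to multiply by
$$\frac{\binom{2a}{a+u}}{\binom{2a}a}=\prod_{i=1}^{|u|}\Big(1-\frac{2i-1}{a+i}\Big)\le e^{-u^2/(2a)}.\qquad■$$

Since $\nu$ is even and sums to zero,
$$\sum_{u\ge0}\nu(u)=\tfrac12,\qquad\sum_{u>0}\nu(u)=-\tfrac12.\tag{12}$$

**Proof of Lemma 12:** Take $\nu$ from Lemma 14 with $a=AD$. Let $x$ consist of $16a$ uniform bits, and let $B(j)=\Pr[|x|=j]$. Take $t$ from Fact 7, with $r=8a$. Then $s=t-r$ satisfies $0\le s\le\sqrt{32a\ell}\le3a$, and
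$$B(t)=G(t)-G(t+1)\gtrsim q\sqrt{\ell/D}.\tag{13}$$

For $0\le i\le4a$,
$$\frac{B(r+i+1)}{B(r+i)}=\Big(1+\frac{2i+1}{r-i}\Big)^{-1}\ge e^{-(2i+1)/(4a)}.$$
Multiply these inequalities for $s\le i<s+|u|$, and use $B(t-|u|)\ge B(t+|u|)$. For $|u|\le a$ we get
$$\frac{B(t+u)}{B(t)}\ge\exp\Big(-\frac{2s|u|+u^2}{4a}\Big)\ge\exp\Big(-\lambda|u|-\frac{u^2}{4a}\Big).\tag{14}$$

Define
$$\psi_0(x)=\frac{B(t)\,\nu(u)}{e\,B(t+u)}\qquad\text{if }|x|=t+u\text{ with }|u|\le a,$$
and $\psi_0(x)=0$ otherwise. By (iii) and (14), $|\psi_0|\le1$. By (i), $B(t)/e\le\mathbf E|\psi_0|\le17B(t)/e$. The average of a degree-$D$ polynomial over the layer $|x|=j$ is a polynomial of degree at most $D$ in $j$. So by (ii), $\psi_0$ is orthogonal to all polynomials of degree at most $D$.

We use $b$ further bits $x'$ to adjust the mean. Read $x'$ as an integer in $[0,2^b)$. For an integer $\kappa\in[0,2^b]$, let
$$h(x,x')=\mathbf 1\big[2^b(|x|-t)+\kappa-1-x'\ge0\big].$$
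This halfspace equals $\mathbf 1[|x|\ge t]$ when $x'<\kappa$, and $\mathbf 1[|x|>t]$ otherwise. Since $G(t+1)<q\le G(t)$, some $\kappa$ gives $|\mathbf Eh-q|\le2^{-b}$.

Let $\psi=\psi_0$ when $x'<\kappa$, and $\psi=-\psi_0$ otherwise. Orthogonality holds for each fixed $x'$. By (12), $\mathbf E[\psi h]=B(t)/(2e)\ge\mathbf E|\psi|/34$. So $\psi$ is a $D$-witness, and (13) bounds its mass.

In the Gaussian case, let $\varphi$ be the density and let $h=\mathbf 1[x\ge\theta]$ have mean $q$. Standard tail estimates give $0\le\theta\le\sqrt{2\ell}$ and $\varphi(\theta)\gtrsim q\sqrt\ell$. Put $w=1/(2\sqrt a)$. On each interval $[\theta+uw,\theta+(u+1)w)$ with $|u|\le a$, set
$$\psi(x)=\frac{\varphi(\theta)\,\nu(u)}{e^2\varphi(x)},$$
and set $\psi=0$ elsewhere. On that interval,
$$\frac{\varphi(x)}{\varphi(\theta)}\ge e^{-\theta w(|u|+1)-w^2(u^2+1)}\ge e^{-1-\lambda|u|-u^2/(4a)},$$
so $|\psi|\le1$. The integral of a polynomial over the interval is a polynomial in $u$ of the same degree, so (ii) gives orthogonality. The mass lies between $w\varphi(\theta)/e^2$ and 17 times that value. By (12), $\mathbf E[\psi h]=w\varphi(\theta)/(2e^2)$. ■

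## 5 Lower Bounds for Agnostic Learning

### 5.1 A Proof of Theorem 2

We follow the reduction of [3]. Take $f$, $\Phi$ and $\gamma$ from (11), on $M=O(kD)$ variables. For large $C$ we have $M\le n/2$. Place these variables among the $n$ coordinates by a uniformly random injection, and negate each independently with probability $1/2$. Call the resulting functions $f^*\in\mathcal C_g$ and $\Phi^*$.

Let $H:\{0,1\}^n\to[-1,1]$ be fixed, and expand $\langle H,\Phi^*\rangle^2$ in the Fourier basis. The random negations cancel the cross terms, and each set $S$ is sent to a uniformly random set of its size. Since $\hat\Phi(S)\ne0$ only when $D<|S|\le n/2$, Parseval's identity gives
$$\mathbf E\langle H,\Phi^*\rangle^2\le\sum_S\hat\Phi(S)^2\binom n{|S|}^{-1}\le(D/n)^D.\tag{15}$$

Give $x$ the label 1 with probability $(1+\Phi^*(x))/2$. A Boolean hypothesis $H$ then has error $\frac12-\langle H,\Phi^*\rangle$, and $f^*$ has error $\frac12-\gamma$. So excess error at most $\gamma/2$ requires $\langle H,\Phi^*\rangle\ge\gamma/2$.

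Fix the learner's random bits, and answer its queries as if the labels were independent fair coins. This fixes all of its queries and its hypothesis. The answer to a query $\phi$ differs from the true expectation by $\langle H_\phi,\Phi^*\rangle$, where $H_\phi(x)=(\phi(x,1)-\phi(x,0))/2$.

By (15) and Markov's inequality, some answer is invalid with probability at most $(Q/\tau^2)(D/n)^D$. Likewise, the fixed hypothesis is good enough with probability at most $(4/\gamma^2)(D/n)^D$. The latter is at most $1/6$ for large $C$, since $\gamma\gtrsim1/\sqrt D$.

Consider an oracle that gives these answers whenever they are valid. Success with probability $2/3$ against it forces $(Q/\tau^2)(D/n)^D\ge1/2$. ■

### 5.2 A Proof of Corollary 4

Let $N(\delta)$ be the worst-case noise sensitivity of the class. In each row we have $N(\delta)\asymp\min\{1,w(\delta)\}$, with $w$ as follows.

- **Parity:** $w=k\sqrt\delta$. The upper bound is [11, Theorem 21]. For the lower bound, take all $p_i=1/2$ in Proposition 11. Then $R_g=\frac12(1-(1-\eta)^k)$ with $\eta=\sqrt{\delta\ln2}$.
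- **Intersection:** $w=\sqrt{\delta\ln k}$. The upper bound is [11, Theorem 26]. For the lower bound, take all $p_i=1-1/k$. Then $R_g=2(1-1/k)^k(1-(1-\eta/k)^k)\gtrsim\eta$ with $\eta=\min\{1,w\}$.
- **Threshold formulas and majority:** $w=\min\{\sqrt{k\delta},\ \delta^\beta\ln^{1/2-\beta}(e+X)\}$, by Theorem 3.

We claim that $w(1/D^*)\asymp\epsilon$. This is immediate in the first two rows. For the others, put
$$Y=k\epsilon^{2^d-2},\qquad Z=\min\{Y,\ \ln^{2^{d-1}-1}(e+Y)\},$$
so that $D^*\asymp\epsilon^{-2^d}Z$. At $\delta=\epsilon^{2^d}/Z$ we have $X=Y/Z^{1-2\beta}$, and the two terms of $w$ are
$$\epsilon\sqrt{Y/Z}\qquad\text{and}\qquad\epsilon\big(\ln^{2^{d-1}-1}(e+X)/Z\big)^\beta.$$
If $Y\le1$, the first equals $\epsilon$ and the second is at least $\epsilon$. If $Y>1$, then $Z\asymp\ln^{2^{d-1}-1}(e+Y)$ and $\ln(e+X)\asymp\ln(e+Y)$. In that case the first is at least $\epsilon$ and the second is $\Theta(\epsilon)$. This proves the claim.

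In every row, $w(\delta)$ divided by a fixed positive power of $\delta$ is nondecreasing. So for each constant $K$ there are constants $c',C'>0$ such that, for small $\epsilon$,
$$N(1/D)\le\epsilon/K\ \text{ if }D\ge C'D^*,\qquad N(1/D)\ge K\epsilon\ \text{ if }2\le D\le c'D^*.$$
The first inequality and Fact 5 give (c) and the upper bound in (a).

For the lower bounds, take $D=\lfloor c'D^*\rfloor$. Apply Theorems 1 and 2 to an outer function $g$ of the class that maximizes $N_g(1/D)$. For $n\ge4D^2$ we have $\frac12(n/D)^D\ge n^{D/2}$. This gives (b) and the rest of (a), provided that $D\ge D_0(k)$.

That condition is immediate in the first two rows when $c$ is small. In the other rows there are two cases. If $\epsilon^{2^d}\le k^{-1/2}$, then $D^*\gtrsim k^{1/4}/\epsilon^2$. Otherwise $Y\ge\sqrt k$, and $D^*\gtrsim\epsilon^{-2^d}\ln^{2^{d-1}-1}k$. In either case the stated range of $\epsilon$ gives $D\ge D_0(k)$ when $c$ is small. ■

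## References

[1] I. Benjamini, G. Kalai, and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 90:5–43, 1999.

[2] E. Blais, R. O'Donnell, and K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 80:273–294, 2010.

[3] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015.

[4] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*, 2021.

[5] V. Feldman, P. Kothari, and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. In *ALT*, 2017.

[6] D. Hsu, C. Sanford, R. Servedio, and E.-V. Vlatakis-Gkaragkounis. Near-optimal statistical query lower bounds for agnostically learning intersections of halfspaces with Gaussian marginals. In *COLT*, 2022.

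[7] K. Ivanov and V. Totik. Fast decreasing polynomials. *Constructive Approximation*, 6:1–20, 1990.

[8] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

[9] D. Kane. The average sensitivity of an intersection of half spaces. In *STOC*, 2014.

[10] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

[11] A. Klivans, R. O'Donnell, and R. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68(4):808–840, 2004.

[12] N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[13] E. Mossel and R. O'Donnell. On the noise sensitivity of monotone functions. *Random Structures and Algorithms*, 23(3):333–350, 2003.

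[14] R. O'Donnell. Hardness amplification within NP. In *STOC*, 2002.

[15] Y. Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

[16] L. Pesenti, L. Slot, and M. Wiedmer. Agnostic learning in (almost) optimal time via Gaussian surface area. arXiv:2603.06027, 2026.

[17] M. Qin, P. Yao, M. Zhao, and H. Zhou. Fooling thresholds of halfspaces. arXiv:2609.21329, 2026.

[18] A. Sherstov. The intersection of two halfspaces has high threshold degree. In *FOCS*, 2009.

[19] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
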